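\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{\bf Tight Matrix--Vector Bounds for Rank-One Leverage Score Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When leverage scores decay quickly, the few columns with the largest scores approximate a matrix well. We determine how many matrix--vector products it takes to find such columns. We consider target rank one and squared spectral error $(1+\varepsilon)\beta^2$, where $\beta$ is a given upper bound on the second singular value.

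Suppose that the scores are within a sufficiently small fixed $\ell_1$ distance $\delta>0$ of a power law with exponent $\alpha>1$. For small fixed $\varepsilon$, as the number $n$ of columns grows,
$$\Theta_\alpha\!\left(\frac{\varepsilon^{-1/(1+\alpha)}}{\log(1/\varepsilon)}\,\log\log n\right)$$
products are necessary and sufficient. The lower bound holds for all adaptive randomized algorithms in exact arithmetic. The upper bound improves on the factor $\varepsilon^{-1/2}$ of Chebyshev iteration. Both follow from a formula that covers every decay profile with infinite support and a unique largest entry.
\end{abstract}

\section{Introduction}

Papailiopoulos, Kyrillidis and Boutsidis~\cite{PKB14} showed that a very simple rule can solve the Column Subset Selection Problem: keep the columns with the largest leverage scores. Under a power law with exponent above one, the rule attains relative error in the spectral norm with a number of columns that is independent of the size of the matrix.

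The expensive part of the rule is obtaining the scores. Section~8 of~\cite{PKB14} lowers this cost with a general-purpose approximate SVD, whose running time takes no advantage of the decay. To study the best possible cost, we fix the target rank to one and count products with the matrix.

\begin{definition}[Profiles]
A profile is a sequence $p_1\ge p_2\ge\dots\ge0$ with sum one. Its tail is $t(L)=\sum_{j>L}p_j$. Let $v$ be a top right singular vector of a matrix $A$ with $n$ columns. The leverage scores of $A$ are $\ell_j=v_j^2$. We say that $A$ has profile $p$ within $\delta$ if the scores, sorted and padded with zeros, are at $\ell_1$ distance at most $\delta$ from $p$.
\end{definition}

\noindent\textsc{Column Selection from Products.} \textit{We are given $p,\varepsilon,\delta$ and a tolerance $\beta>0$. An unknown matrix $A$ has profile $p$ within $\delta$ and satisfies $\sigma_2(A)\le\beta$. Using adaptively chosen products $Ax$ and $A\tp y$, name at most $\sqrt n$ columns, forming a matrix $C$, such that}
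\begin{equation}\label{eq:goal}
\|A-CC^\dagger A\|_2^2\le(1+\varepsilon)\beta^2 .
\end{equation}

Arithmetic is exact, and only the products are counted. For $\beta=\sigma_2(A)$, inequality~\eqref{eq:goal} is the relative-error guarantee of~\cite{PKB14}.

For general matrices, rank-one spectral approximation takes $\Theta(\varepsilon^{-1/2}\log n)$ products~\cite{MM15,BN23}. For sparse singular vectors, Woodruff and Yasuda~\cite{WY22} locate the large entries with about $\varepsilon^{-1/2}\log\log n$ Chebyshev iterations. This leads to our question: \emph{how does the rate of decay of the scores affect the cost of finding the largest ones?}

\subsection{Contributions}

We show that the cost is governed by the integer
\begin{equation}\label{eq:L}
L=L(p,\varepsilon)=\min\{j\ge1:\ t(j)\le\varepsilon j^2\}.
\end{equation}
Fix $p$, $\varepsilon$ and $\delta>0$, with $L$ above an absolute constant, and let $n$ grow. Every algorithm needs $\Omega((L/\log L)\log\log n)$ products (Theorem~\ref{thm:lower}). If $p_1>p_2$ and $\delta$ is small enough, then $O(p_1^{-1/2}(L/\log L)\log\log n)$ products suffice (Theorem~\ref{thm:upper}).

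The hard instance hides a figure-eight graph, with cycles of length proportional to $L$, in a large random graph that looks the same locally. We prove that on this instance an arbitrary algorithm behaves like local message passing. Evidence about the hidden graph must travel around its cycles, so it grows by at most a factor $L^{O(1)}$ in every $L$ products. Our algorithm attains that rate.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for a standard basis vector, $x_S$ for a restriction of a vector, and $M_S$ for a principal submatrix. A product with $M_S$ costs one product with $M$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

\section{Finding the Top Columns}\label{sec:alg}

Let $M=A\tp A/\beta^2$. All eigenvalues of $M$ except the largest lie in $[0,1]$. The main task is to find the index $i$ of the largest score. Steps 1 and 2 build an operator, costing $O(L/\sqrt{p_1})$ products, whose $i$th diagonal entry stands out. Step 3 finds that entry. Put
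$$r=\lceil 9L/\sqrt{p_1}\rceil,\qquad m=2r+2,\qquad \gamma=10^{-5}\varepsilon .$$
The algorithm uses small constants $\tau,z,\Delta_0,\rho$, chosen in this order and depending only on $p$ and $\varepsilon$. Fix a polynomial $\psi$ that is within $\rho$ of $0$ on $[0,1]$ and within $\rho$ of $1$ on $[1+\varepsilon/2,2]$. Each occurrence of $\mathbf g$ is a fresh standard Gaussian vector.

\medskip\noindent{\bf Step 1: Screening.} Let $\hat\ell_j$ be the average of $(\psi(M)\mathbf g)_j^2$ over $\lceil 32\rho^{-3}\rceil$ trials. Set
$$S=\{j:\hat\ell_j\ge\tau\},\qquad U=\{j:\hat\ell_j\ge(p_1+p_2)/2\}\subseteq S.$$

\noindent{\bf Step 2: Calibration.} Let $F=DM_S$, where $D$ is diagonal with independent entries uniform in $[0,z]$. Apply $(I-F)^{-1}$, with its Neumann series truncated at error $\rho$, to a vector $s$ that has random signs on $U$ and zeros elsewhere. Call the result $u$. Set
$$R=\{j\in S:|u_j|\ge z^{r+1}\},\qquad x=\psi(M_R)\mathbf g .$$
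Let $\Lambda$ be diagonal, with $\Lambda_{jj}=x_j/u_j$ if $j\in R$ and $|x_j|\le4$, and $\Lambda_{jj}=0$ otherwise. This implicitly defines the matrices
\begin{equation}\label{eq:H}
H_t=\Big[\sum_{a+b=t}(F\tp)^a\Lambda(M_S-I)\Lambda F^b\Big]_U,\qquad t\ge0 .
\end{equation}
A \emph{convolution} maps $x_0,\dots,x_{2m}\in\R^U$ to $y_t=\sum_{t'\le t}H_{t-t'}x_{t'}$, for $0\le t\le2m$. It costs only $O(m)$ products: start from $a_{-1}=b_{-1}=0$ and compute
$$a_t=Fa_{t-1}+x_t,\qquad b_t=F\tp b_{t-1}+\Lambda(M_S-I)\Lambda a_t,\qquad y_t=(b_t)_U .$$

\noindent{\bf Step 3: Elimination.} Start with $U'=U$ and $\Delta=\Delta_0$. A phase consists of two convolutions, with inputs supported on $U'$.
\begin{itemize}
\item[(a)] Let $x_0$ have random signs, and let the other inputs be zero. Record $\hat h_t(j)=x_0(j)y_t(j)$. Index $j$ passes if $\sum_{t\le m}\hat h_t(j)\ge\gamma/2$.
\item[(b)] Let $x_0,\dots,x_m$ be independent standard Gaussian vectors, and let the other inputs be zero. Index $j$ passes if
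$$\sum_{t\le2m}\Big(y_t(j)-\sum_{t'\le t}\hat h_{t-t'}(j)\,x_{t'}(j)\Big)^2\le\Delta .$$
\end{itemize}
Keep in $U'$ the indices that pass both tests. Stop if $\Delta^{m/5}\le1/(1000n)$. Otherwise replace $\Delta$ by $\Delta^{m/10}$ and repeat.

\medskip\noindent{\bf Step 4: Selection.} Take one surviving index, if there is any. Take also the index of the largest entry, in absolute value, of $M^{\lceil\log_2\log n\rceil}\mathbf g$. From each of the corresponding basis vectors, run a number of power iterations that depends only on $p$ and $\varepsilon$. Let $\hat v$ be the normalized result with the larger Rayleigh quotient. Output the $c$ columns with the largest values $\hat v_j^2$, where $c=\min\{j:t(j)\le\varepsilon/4\}$.

\section{Complexity guarantees}

Our main result is the following lower bound. Proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,L_0>0$ with the following property. Fix a profile $p$, an $\varepsilon\in(0,1)$ with $L\ge L_0$, and any $\delta>0$. For all large $n$ there are a tolerance $\beta$ and a distribution on positive definite $n\times n$ matrices, each with profile $p$ within $\delta$ and with $\sigma_2\le\beta$, on which every randomized algorithm using at most
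$$c_0\,\frac{L}{\log L}\,\log\log n$$
products solves Column Selection from Products with probability $o(1)$.
\end{theorem}

The bound also applies to algorithms that are not told $\beta$ and aim for squared error $(1+\varepsilon)\sigma_2^2$, since their output satisfies~\eqref{eq:goal}. When $\beta$ is given, it can be matched.

\begin{theorem}\label{thm:upper}
Fix a profile with $p_1>p_2$ and an $\varepsilon\in(0,1)$ with $L\ge2$. There is a $\delta_0=\delta_0(p,\varepsilon)>0$ such that, for $\delta\le\delta_0$ and all large $n$, the algorithm of Section~\ref{sec:alg} solves Column Selection from Products with probability at least $0.9$. It outputs $\min\{j:t(j)\le\varepsilon/4\}$ columns and uses at most
$$\frac{C_0}{\sqrt{p_1}}\,\frac{L}{\log L}\,\log\log n+C_1(p,\varepsilon)$$
products, where $C_0$ is an absolute constant.
\end{theorem}

\subsection{The number of products under specific decay laws}

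For a power law, $t(j)=\Theta_\alpha(j^{1-\alpha})$, so $L=\Theta_\alpha(\varepsilon^{-1/(1+\alpha)})$. For geometric decay, $L=\Theta(\log(1/\varepsilon))$. The two theorems therefore give the following.

\begin{corollary}
Let $Q$ be the least number of products with which Column Selection from Products can be solved with probability $2/3$. For $\varepsilon$ small enough, $0<\delta\le\delta_0(p,\varepsilon)$, and $n\ge n_0(p,\varepsilon,\delta)$,
\begin{align*}
Q&=\Theta_\alpha\!\left(\frac{\varepsilon^{-1/(1+\alpha)}}{\log(1/\varepsilon)}\,\log\log n\right)&&\text{if }p_j\propto j^{-\alpha},\ \alpha>1,\\
Q&=\Theta_a\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\,\log\log n\right)&&\text{if }p_j\propto a^{j},\ 0<a<1 .
\end{align*}
\end{corollary}

\subsection{Comparison to the state of the art}

Under a power law, Theorem~\ref{thm:upper} returns $O_\alpha(\varepsilon^{-1/(\alpha-1)})$ columns. This is the count that~\cite{PKB14} obtains from an exact SVD. The coefficient of $\log\log n$ is polynomially smaller than the $\varepsilon^{-1/2}$ of~\cite{WY22} for every $\alpha>1$. That paper treats general rank and does not need $\beta$, but it assumes exactly sparse singular vectors.

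The lower bounds of~\cite{SAR18,BN23} use uniformly random top eigenvectors, so they give nothing under a decay assumption. Theorem~\ref{thm:lower} applies arbitrarily close to any profile with $L\ge L_0$. For example, the flat profile on $\lceil2\varepsilon^{-1/2}\rceil$ entries has $L=\Theta(\varepsilon^{-1/2})$. For nearly sparse singular vectors, the count $\varepsilon^{-1/2}\log\log n$ can thus be improved by at most a factor $O(\log(1/\varepsilon))$.

\section{Related work}

Algorithms for approximating leverage scores of general matrices appear in~\cite{DMMW12,PP26}. The cost of low-rank approximation in products is studied in~\cite{MM15,SAR18,BN23,Z26}. Lu and Steinerberger~\cite{LS17} detect localized eigenvectors from the entries of random power iterates. The closest algorithmic result is~\cite{WY22}, and the second index in Step 4 comes from its idea of comparing signal and noise entry by entry.

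A $\log\log n$ rate also occurs in adaptive sparse recovery~\cite{IPW11,PW13}, where a query returns one number. From there we take the principle that discarding candidates raises the signal-to-noise ratio for the next round. Controlling the growth of information from round to round is the method of~\cite{PW13,SAR18}.

Several other tools are borrowed. Angluin~\cite{Ang80} used covering graphs to limit local algorithms. The factorization~\eqref{eq:cavity} is the dynamic cavity method~\cite{KM11}, and ratios such as~\eqref{eq:posterior} arise when counting graph covers~\cite{Von13}. Celentano, Montanari and Wu~\cite{CMW20} reduce a class of first-order methods to message passing on trees. Our reduction places no restriction on how queries are chosen. The rounding in Lemma~\ref{lem:sim} is discrete Gaussian convolution~\cite{Pei10}, and the cutoff identity in Lemma~\ref{lem:reach} is the IMS localization formula~\cite{Sim83}.

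\section{Proofs}\label{sec:proofs}

A GOE matrix $W$ of order $n$ is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. We use three known facts.
\begin{itemize}
\item[(F1)] With probability $1-o(1)$, $\|W\|\le3$. Let $x_1,x_2,\dots$ be adaptive orthonormal queries, and let $\Pi_t$ project onto the orthogonal complement of $x_1,\dots,x_{t-1}$. Given the past, $\Pi_tWx_t$ is centered Gaussian with covariance $(\Pi_t+x_tx_t\tp)/n$. See~\cite{SAR18}.
\item[(F2)] The $4$-regular multigraph formed by two independent uniform permutations of $N$ points has second adjacency eigenvalue at most $3.5$ with probability $1-o(1)$~\cite{Fri08}.
\item[(F3)] If $C$ consists of the columns in a set $S$ with $v_S\ne0$, then $\|A-CC^\dagger A\|^2\le\sigma_2^2(A)/\|v_S\|^2$. This is the rank-one case of \cite[Lemma 4]{PKB14}, which is due to~\cite{BDM14}.
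\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $g$ be the largest odd integer not exceeding $L/40$, and take $L_0$ so large that $g\ge15$. Let $G=(V,E)$ consist of two cycles of length $g$ that share one vertex, the hub. Thus $|V|=2g-1$ and all degrees are at most four. In this subsection $N\to\infty$, and implied constants may depend on $p,\varepsilon,\delta$.

An $N$-lift of $G$ has vertex set $V\times[N]$ and, for each $uv\in E$, a perfect matching between the fibers $\{u\}\times[N]$ and $\{v\}\times[N]$. Under $\PP_0$ the matchings are independent and uniform. Under $\PP_1$ we first choose one \emph{planted} vertex uniformly in each fiber, and then condition the matchings to join the planted vertices into a copy of $G$.

We begin with a combinatorial \emph{labeling game} that has
$$T=\Big\lfloor\frac{g\log\log N}{20\log g}\Big\rfloor$$
rounds. In each round, the player gives every vertex of the hidden lift a label in $\Z^4$. The squared norms of the labels must sum to at most $N\log^3N$. The player is then told, for each vertex and each incident edge of $G$, the label of the corresponding neighbor.

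\begin{lemma}\label{lem:game}
Under $\PP_1$, a player who names $O(\sqrt N)$ vertices after $T-1$ rounds names a planted vertex with probability $o(1)$.
\end{lemma}

We prove this through local processes. The \emph{history} of a vertex is its sequence of labels. Its \emph{view} consists of its own history and those of its neighbors. The \emph{type} of an edge is the pair of histories of its ends. A \emph{policy} specifies, for each $u\in V$, each round and each view, a distribution for the next label, supported in a fixed finite set.

A policy can be run on $G$, with independent randomness at every vertex and round. Call the resulting law $\nu$. It can also be run on the universal covering tree of $G$, giving a law $\mu$. We write $\nu_u^t$ and $\mu_u^t$ for the laws of the view at a vertex over $u$ after $t$ rounds, and $\mu_e^t$ for the law of an edge type.

Fix histories $\omega$ of length $t$. Let $P_u^t$ be the product of the policy's probabilities for the labels in $\omega_u$, given the preceding views. For an edge $uv$ of the tree, cut the edge and feed the labels $\omega_u$ to the branch containing $v$. Let $Q^t_{v\to u}$ be the probability that $v$ then produces $\omega_v$. For a finite subtree $B$ with outer boundary $\partial B$,
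\begin{equation}\label{eq:cavity}
\mu^t(\omega_{B\cup\partial B})=\prod_{u\in B}P_u^t\prod_{\substack{u\in B,\ v\in\partial B\\ u\sim v}}Q^t_{v\to u},
\qquad
\mu^t_{uv}(\omega_u,\omega_v)=Q^t_{u\to v}Q^t_{v\to u}.
\end{equation}
Indeed, by induction on time, the histories equal $\omega$ exactly when every vertex of $B$ and every branch produces its prescribed labels on being fed the prescribed inputs. These events depend on disjoint sets of random choices. The edge formula is the same argument with two branches.

Taking $B=\{u\}$ gives $\mu_u^t=P_u^t\prod_{v\sim u}Q^t_{v\to u}$. Hence, for histories $\omega$ on $G$,
\begin{equation}\label{eq:bethe}
\nu^t(\omega)=\prod_{u\in V}P_u^t=\frac{\prod_{u\in V}\mu_u^t(\omega)}{\prod_{e\in E}\mu_e^t(\omega)}
\end{equation}
whenever the denominator is positive. Each marginal is evaluated at the view or type that $\omega$ determines.

Call $\omega$ \emph{common} if $\mu_u^T(\omega)\ge\exp(-(\log N)^{2/3})$ for every $u\in V$.

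\begin{lemma}\label{lem:local}
Suppose that, under $\mu$, every label coordinate has second moment at most $(\log N)^{O(1)}$. Then $\nu^T(\omega\text{ is common})=1-o(1)$, uniformly over such policies.
\end{lemma}

\begin{proof}
Define
$$D_t=\max_u\mathrm{KL}(\nu_u^t\,\|\,\mu_u^t),\qquad I_t=\max_u\E_\nu[-\log\mu_u^t(\omega)],$$
with $I_t=0$ for $t\le0$. Put $d=(g-3)/2$. A ball of radius $d+1$ in the tree maps injectively into $G$. The view of its center at time $t$ is generated from the histories on the ball at time $t-d$, by the same random rule in both processes. In particular $D_t=0$ for $t\le d$.

For $t>d$, let $B$ be the ball of radius $d$. Since every $Q$ is at most one, \eqref{eq:cavity} gives $\mu^{t-d}(\omega_{B\cup\partial B})\ge\prod_{u\in B}\mu_u^{t-d}(\omega)$. Apply data processing, and bound relative entropy by cross entropy, to get
\begin{equation}\label{eq:delay}
D_t\le2g\,I_{t-d}.
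\end{equation}

Next let $Z$ be one coordinate of a label in round $s$. Since $\sum_{j\in\Z}(1+j^2)^{-1}<4$, its entropy under $\nu$ is at most
$$\log4+\E_\nu\log(1+Z^2)\le\log4+D_s+\log\E_\mu(1+Z^2)\le D_s+h,$$
where $h=O(\log\log N)$. The first inequality is the variational formula for relative entropy. A view gains at most $20$ integers per round, and cross entropy is entropy plus relative entropy. Therefore
\begin{equation}\label{eq:band}
I_t\le21\sum_{s=1}^t(D_s+h).
\end{equation}

Let $x=g^{10/g}$. Then $x^d\ge g^4$ and $\sum_{s=1}^tx^s\le gx^t$. With $b=42gh$, inequalities~\eqref{eq:delay} and~\eqref{eq:band} give inductively
$$I_t\le21g\,(2bg^{-3}+h)\,x^t\le bx^t .$$
Since $x^T\le\sqrt{\log N}$, we have $I_T=O(\sqrt{\log N}\log\log N)$. Markov's inequality and a union bound over $V$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
We may assume that the player is deterministic. In round $T$, let the player give the label $(1,0,0,0)$ to the named vertices and zero to the others. Let $f_u^t$ and $f_e^t$ be the empirical distributions of views and types after $t$ rounds. They are determined by the transcript $\mathcal T$.

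The transcript also determines a policy. For each round, fiber and view, take the empirical distribution of the next labels given to the vertices with that view. Use the label zero for views that do not occur. Finally, replace by zero every label that has a coordinate exceeding
$$K=N^{1/(400T)}$$
in absolute value. Let $\mu$ and $\nu$ be the laws for this policy.

\emph{The empirical views follow the tree process.} Consider any family $f=(f_u)$ of laws of views whose edge marginals agree. Draw a view at $v$ from $f_v$ and apply the policy for round $t$. Let $q^f_{v\to u}$ be the conditional law of the new label, given the old type of $uv$. Define $\Phi_t(f)_u$ by drawing a view from $f_u$, drawing the new label of $u$ from the policy, and independently drawing the new label of each neighbor $v$ from $q^f_{v\to u}$.

By the edge formula in~\eqref{eq:cavity}, the conditional law for the tree process is $Q^t_{v\to u}/Q^{t-1}_{v\to u}$. The vertex formula then shows that $\mu^t=\Phi_t(\mu^{t-1})$.

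The map $\Phi_t$ is $9$-Lipschitz for the distance $\max_u\|f_u-f'_u\|_1$. To see this, note that if two joint laws are at $\ell_1$ distance $a$, then their conditional laws are at average distance at most $2a$. The old view contributes $a$, and each of at most four neighbors contributes $2a$.

Under $\PP_0$, given the first $t-1$ rounds, the matchings are independent and uniform within each edge type. So $\E[f^t\mid\text{past}]$ would equal $\Phi_t(f^{t-1})$ if we had not truncated the labels. The label budget shows that truncation changes this law by $O(K^{-2}\log^3N)$. It also shows that the views containing a coordinate larger than $K$ have total frequency $O(TK^{-2}\log^3N)$.

There are at most $(2K+1)^{20T}\le N^{1/10}$ other views. Switching two partners in a matching changes the count of a view in a fiber by at most two. Expose the partners one at a time. By Azuma's inequality, each count is within $N^{2/3}$ of its conditional mean, except with probability $\exp(-\Omega(N^{1/3}))$. We now sum the errors over the rounds, using $9^T=(\log N)^{O(1)}$ and $N^{1/10-1/3}\le K^{-2}$. With $\PP_0$-probability $1-o(1)$,
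\begin{equation}\label{eq:lln}
\max_{u,\ t\le T}\|f_u^t-\mu_u^t\|_1\le\frac{(\log N)^{O(1)}}{K^2}=\exp\Big(-\Omega\Big(\frac{\log N}{\log\log N}\Big)\Big).
\end{equation}
Call such a transcript \emph{regular}. Label coordinates under $\mu$ are bounded by $K$. So for a regular transcript, \eqref{eq:lln} and the label budget give the hypothesis of Lemma~\ref{lem:local}.

\emph{The planted histories follow the process on $G$.} Fix one vertex in each fiber. Under $\PP_0$ these vertices form a copy of $G$ with probability $N^{-|E|}$. Given $\mathcal T$, this probability becomes $\prod_e(Nf_e^T)^{-1}$ if their views agree along every edge, and zero otherwise. There are $\prod_uNf_u^T(\omega)$ choices of vertices whose views are those of $\omega$. By Bayes' rule, the joint law of the transcript and the planted histories is
\begin{equation}\label{eq:posterior}
\PP_1(\mathcal T,\omega)=\PP_0(\mathcal T)\,\frac{\prod_uf_u^T(\omega)}{\prod_ef_e^T(\omega)}
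\end{equation}
whenever the denominator is positive.

Suppose that $\mathcal T$ is regular and $\omega$ is common. Then~\eqref{eq:lln} makes each factor in the ratio equal to $1+o(1)$ times its counterpart for $\mu$. By~\eqref{eq:bethe}, the ratio is $(1+o(1))\nu^T(\omega)$. Sum over common $\omega$ using Lemma~\ref{lem:local}, and then over regular $\mathcal T$. This gives
$$\PP_1(\mathcal T\text{ is regular and }\omega\text{ is common})=1-o(1).$$
On this event each planted vertex shares its view, and hence its last label, with $N^{1-o(1)}$ vertices. It is therefore not one of the named vertices.
\end{proof}

The next lemma turns exact products into rounds of the game.

\begin{lemma}\label{lem:sim}
Let $\Gamma$ be a symmetric matrix with $\|\Gamma\|\le1$, supported on the diagonal and the edges of the lift. Suppose that its entries there are known functions of the underlying vertex or edge of $G$. Let $W$ be an independent GOE matrix, and fix $\sigma>0$. Then any $T'\le T$ adaptive products with $\Gamma+\sigma W$ can be simulated in $T'$ rounds of the game, with total variation error $o(1)$ for every lift.
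\end{lemma}

\begin{proof}
Let $N'=N|V|$. We may orthonormalize the queries. The components of an answer along earlier queries are then known by symmetry. By (F1), it suffices to produce $\Gamma x+\sigma\mathbf g/\sqrt{N'}$ for a unit query $x$: we project this vector and add independent noise along $x$. Put $s^2=\log N$. After rescaling, we must produce $\Gamma\tilde x+\sqrt2\,s\,\mathbf g$, where $\|\tilde x\|^2=O(N\log N)$.

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. For a real number $a$, draw $Z\in\Z$ with probability proportional to $\varphi_s(Z-a)$. We have
$$\varphi_s(j-a)\,\varphi_s(y-j)=\varphi_{\sqrt2s}(y-a)\,\varphi_{s/\sqrt2}\big(j-\tfrac{a+y}2\big).$$
Poisson summation gives $\sum_{j\in\Z}\varphi_b(j-w)=1+O(e^{-2\pi^2b^2})$, uniformly in $w$, for $b\ge1$. Hence $Z+\mathcal N(0,s^2)$ is within total variation distance $O(N^{-9})$ of $\mathcal N(a,2s^2)$.

Give each vertex a label made of four independent roundings of its entry of $\tilde x$, with a separate one assigned to each neighbor. With probability $1-o(1)$ all rounding errors are at most $10\log N$, so the labels meet the budget. If they do not, play zeros.

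At each vertex, add independent $\mathcal N(0,s^2)$ noise to the integers assigned to it by its neighbors. Form the weighted sum given by its row of $\Gamma$, using the exact entry of $\tilde x$ for the diagonal term. Up to total variation error $o(1)$ over all rounds, the result is $\Gamma\tilde x$ plus independent Gaussian noises whose variances are known and at most $2s^2$. Add further noise to raise each variance to $2s^2$.
\end{proof}

\paragraph{The hard matrix.} Split the positive integers into residue classes modulo $q=2g-1$, one for each $u\in V$. By monotonicity and~\eqref{eq:L}, each class has $p$-mass at least
$$p_q+p_{2q}+\dots\ \ge\ \frac{t(q-1)}q\ \ge\ \frac{t(L-1)}q\ >\ \frac{\varepsilon L^2}{4g}=:\pi_* .$$
Truncate $p$ to its first $n_1$ entries and renormalize, obtaining $p'$. For a large enough constant $n_1$ we have $\|p-p'\|_1\le\delta/2$, and the classes have $p'$-masses $\pi_u\ge\pi_*$.

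Draw a lift from $\PP_1$, and give each vertex $y$ over $u$ the mass $\pi(y)=\pi_u$. Define the symmetric matrix $\Gamma$ by
$$x\tp(I-\Gamma)x=\frac{\pi_*}8\,\mathcal E(f),\qquad \mathcal E(f)=\sum_{\text{edges }yy'}(f(y)-f(y'))^2,\qquad f(y)=\frac{x_y}{\sqrt{\pi(y)}} .$$
All degrees are at most four, so $0\preceq\Gamma\preceq I$.

The unplanted part is a uniform $(N-1)$-lift. It is the graph of (F2) with every edge replaced by a path of length $g$. Let $f$ be a function on this part, and let $\bar f$ be its average over the hubs. By (F2) and Cauchy--Schwarz along the paths, $\sum_{\text{hubs}}(f-\bar f)^2\le2g\,\mathcal E(f)$ for all $f$, with probability $1-o(1)$. A hub and the interiors of its two outgoing paths have total mass one. Another use of Cauchy--Schwarz gives
$$\sum_y\pi(y)(f(y)-\bar f)^2\le2\sum_{\text{hubs}}(f-\bar f)^2+2g\,\mathcal E(f)\le6g\,\mathcal E(f).$$
The same inequality holds on the planted copy, which has one hub. So $\Gamma$ has the eigenvalue one exactly twice, with eigenvectors $\sqrt\pi$ on each of the two parts. Its other eigenvalues are at most
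$$1-\frac{\pi_*}{48g}=1-\frac{\varepsilon L^2}{192g^2}\le1-8\varepsilon .$$
Let $w$ be the known unit vector with entries $\sqrt{\pi(y)/N}$. Then $\Gamma-ww\tp$ has the simple eigenvalue one, and the rest of its spectrum lies in $[0,1-8\varepsilon]$. Its top eigenvector is within $o(1)$ of the vector $v_*$ that equals $\sqrt\pi$ on the planted copy and zero elsewhere.

Take $N=\lfloor n/n_1\rfloor$, and index $n_1N$ of the $n$ coordinates by pairs $(j,a)$. Define an isometry $J$ into $\R^n$ by
$$Je_{(u,a)}=\sum_{j\le n_1,\ j\text{ in class }u}\sqrt{p'_j/\pi_u}\;e_{(j,a)} .$$
The sorted squared entries of $Jv_*$ are exactly $p'$. Set
$$A=I+J(\Gamma-ww\tp+\sigma W)J\tp,\qquad\beta=2-7\varepsilon,$$
where $\sigma\le\varepsilon/3$ is a small positive constant. Note that $\varepsilon$ is small, because $L_0\le L\le\lceil\varepsilon^{-1/2}\rceil$.

With probability $1-o(1)$, the spectrum of $A$ lies in $[1/2,3]$, with $\sigma_1(A)\ge2-\varepsilon$ and $\sigma_2(A)\le\beta$. By the spectral gap, the top eigenvector $v$ is within $O(\sigma/\varepsilon)+o(1)$ of $Jv_*$. For small $\sigma$, the matrix therefore has profile $p$ within $\delta$. We condition on these events, which changes probabilities by $o(1)$.

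A product with $A$ requires one product with $\Gamma+\sigma W$. By Lemmas~\ref{lem:game} and~\ref{lem:sim}, a set $S$ of at most $\sqrt n$ columns chosen after $T-1$ products misses the support of $Jv_*$ with probability $1-o(1)$. In that case $\|v_S\|=O(\sigma/\varepsilon)+o(1)$. For $x$ supported on $S$,
$$|v\tp Ax|\le3\|v_S\|\|x\|\le6\|v_S\|\|Ax\| .$$
Thus $\|CC^\dagger v\|\le6\|v_S\|$. Applying the residual to $v$ gives, for small $\sigma$,
$$\|A-CC^\dagger A\|\ge(2-\varepsilon)\sqrt{1-36\|v_S\|^2}>2-6\varepsilon\ge\sqrt{1+\varepsilon}\,\beta .$$
Finally, $T-1\ge c_0(L/\log L)\log\log n$ for an absolute $c_0$ and all large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma explains the role of $L$ in the algorithm. A vector with a large Rayleigh quotient can be found within $r$ steps of the top coordinate.

\begin{lemma}\label{lem:reach}
Fix $s_0$. Let $\mathcal K$ be the set of symmetric matrices $X$ of order at most $s_0$, with $\|X\|\le2$, for which there are $\lambda\in[1+\varepsilon,2]$ and a vector $x$ satisfying
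$$\|x\|\le1,\qquad x_1^2\ge p_1/2,\qquad\sum_{j>L}x_j^2\le2\varepsilon L^2,\qquad\|(X-\lambda I)x\|\le\varepsilon p_1/9 .$$
Let $D$ be diagonal with independent entries uniform in $[0,z]$. For all sufficiently small $z$, uniformly over $X\in\mathcal K$, the set
$$R_0=\{j:\ |[(I-DX)^{-1}]_{j1}|\ge2z^{r+1}\}$$
satisfies $\lambda_{\max}(X_{R_0})>1+\varepsilon/2$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Consider the graph of nonzero off-diagonal entries of $X$. Give an edge length one if both of its ends have index above $L$, and length zero otherwise. Let $d(j)$ be the distance from index $1$. Put $b=\lceil6L/\sqrt{p_1}\rceil$ and $f_j=\max\{0,1-d(j)/b\}$. With entrywise products of vectors,
$$(fx)\tp(X-\lambda I)(fx)=(f^2x)\tp(X-\lambda I)x-\tfrac12\sum_{j,k}X_{jk}(f_j-f_k)^2x_jx_k .$$
The first term on the right has magnitude at most $\varepsilon p_1/9$. Let $x^{(a)}$ be the restriction of $x$ to $\{j>L:d(j)=a\}$. The subtracted term equals $b^{-2}\sum_{a<b}(x^{(a)})\tp Xx^{(a+1)}$, which is at most $4\varepsilon L^2/b^2\le\varepsilon p_1/9$. Since $\|fx\|^2\ge p_1/2$, the Rayleigh quotient of $fx$ is at least $\lambda-4\varepsilon/9>1+\varepsilon/2$. A simple path has at most $2L$ edges of length zero. So the support of $fx$ lies within $b+2L\le r$ edges of index $1$.

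By Cramer's rule, $[(I-DX)^{-1}]_{j1}=P_j(D)/\det(I-DX)$, where $P_j$ is affine in each diagonal entry of $D$. Let $1=u_0,\dots,u_k=j$ be a path with the fewest edges. The coefficient of $D_{u_1u_1}\cdots D_{u_ku_k}$ in $P_j$ is, up to sign, the minor of $X$ with rows $u_1,\dots,u_k$ and columns $u_0,\dots,u_{k-1}$. The path has no chords, so this minor is triangular and nonzero. For $j=1$, the constant coefficient is one.

Let $R(\theta)$ be the set of $j$ for which $P_j$ has a coefficient of degree at most $r$ and magnitude above $\theta$. The sets
$$\{X\in\mathcal K:\ \lambda_{\max}(X_{R(\theta)})>1+\varepsilon/2\}$$
are relatively open, increase as $\theta\downarrow0$, and cover $\mathcal K$. Since $\mathcal K$ is compact, a single $\theta>0$ works for all $X$.

For $\xi$ uniform in $[0,1]$, we have $\PP(|a+a'\xi|<\eta\max\{|a|,|a'|\})\le4\eta$. Write the entries of $D$ as $z\xi_j$ and apply this one variable at a time. For $j\in R(\theta)$, we get $|P_j(D)|\ge\eta^{s_0}\theta z^r$, except with probability $4s_0\eta$. Take $\eta=1/(400s_0^2)$. For small $z$ the determinant is at most two and $\eta^{s_0}\theta\ge4z$. Then $R(\theta)\subseteq R_0$ with probability at least $0.99$.
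\end{proof}

The second lemma analyzes Step 3. One convolution acts as $m+1$ tests for interference, and this yields the factor $1/\log L$.

\begin{lemma}\label{lem:elim}
Fix $m\ge20$ and $K,\gamma>0$. For sufficiently small $\Delta_0$ the following holds. Let $H_0,\dots,H_{2m}$ be matrices indexed by $U$, where $|U|\le n$ and $\|H_t\|\le K$. Put $B=\sum_{t\le m}H_t$, and suppose that some index $i$ satisfies
$$B_{ii}\ge0.9\gamma,\qquad B_{jj}\le0.2\gamma\quad(j\ne i),\qquad\sum_{j\ne i}\sum_{t\le2m}H_t(i,j)^2\le\Delta_0^2 .$$
Then Step 3 ends with $U'=\{i\}$ with probability at least $0.99$. It has at most $\log\log n/\log(m/10)+O(1)$ phases.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $m,K,\gamma$. We maintain the invariant
\begin{equation}\label{eq:inv}
i\in U',\qquad\sum_{j\in U'\setminus\{i\}}\sum_{t\le2m}H_t(i,j)^2\le\Delta^2 .
\end{equation}
Under~\eqref{eq:inv}, the statistic of $i$ in test (a) has mean $B_{ii}$ and variance $O(\Delta^2)$. Its statistic in test (b) has mean $O(\Delta^2)$. So $i$ survives with probability $1-O(\Delta)$.

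We claim that each $j\ne i$ survives with probability at most $\Delta^{m/5}$. Put
$$\eta^2=\sum_{k\in U'\setminus\{j\}}\sum_{t\le m}H_t(j,k)^2 .$$
Suppose first that $\eta\le\Delta^{1/(8m+4)}$. By Hoeffding's inequality, $j$ passes test (a) with probability at most $\exp(-\Omega(\Delta^{-1/(4m+2)}))$, which is enough.

Now suppose that $\eta>\Delta^{1/(8m+4)}$. For a polynomial $f$ of degree at most $2m$, let $\mathsf T(f)$ be the $(2m+1)\times(m+1)$ matrix that multiplies a polynomial of degree at most $m$ by $f$ and keeps the coefficients up to degree $2m$. Let $f^{(k)}$ have the coefficients $H_t(j,k)$. Condition on test (a) and on the inputs at $j$. The residual vector in test (b) is then Gaussian with covariance
$$\Sigma=\sum_{k\in U'\setminus\{j\}}\mathsf T(f^{(k)})\mathsf T(f^{(k)})\tp .$$
We show that its $(m+1)$st largest eigenvalue is $\Omega(\eta^{4m+2})$.

Let $f=\sum_k\mathbf g_kf^{(k)}$. With probability at least $1/2$, all coefficients of $f$ are $O(1)$, and one of degree at most $m$ has magnitude $\Omega(\eta)$. Fix such an $f$, and write $|f|_\varrho=\max_t|f_t|\varrho^t$. For polynomials of bounded degree, $|fx|_\varrho=\Omega(|f|_\varrho|x|_\varrho)$. This holds at $\varrho=1$ by compactness, and for all $\varrho>0$ by rescaling.

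Let $x$ have degree at most $m$ and largest coefficient of magnitude one. For $\varrho\le1$ we get $|fx|_\varrho=\Omega(\eta\varrho^{2m})$, while the terms of degree above $2m$ contribute only $O(\varrho^{2m+1})$. Take $\varrho$ to be a small constant times $\eta$. Then some coefficient of $fx$ of degree at most $2m$ has magnitude $\Omega(\eta^{2m+1})$. Hence $\sigma_{\min}(\mathsf T(f))=\Omega(\eta^{2m+1})$.

Let $\Pi$ project away the top $m$ eigenvectors of $\Sigma$. The matrix $(I-\Pi)\mathsf T(f)$ has a nonzero kernel, so $\sigma_{\min}(\mathsf T(f))\le\|\Pi\mathsf T(f)\|_{\mathrm F}$. It follows that
$$(m+1)\lambda_{m+1}(\Sigma)\ge\operatorname{tr}(\Pi\Sigma)=\E\|\Pi\mathsf T(f)\|_{\mathrm F}^2=\Omega(\eta^{4m+2})=\Omega(\Delta^{1/2}).$$
So the residual has $m+1$ independent components of standard deviation $\Omega(\Delta^{1/4})$. Its norm is at most $\Delta^{1/2}$ with probability $O(\Delta^{(m+1)/4})$. This proves the claim.

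After the phase, the sum in~\eqref{eq:inv} has expectation at most $\Delta^{2+m/5}$. By Markov's inequality, it is at most $(\Delta^{m/10})^2$, except with probability $\Delta^2$. The failure probabilities of all phases sum to $O(\Delta_0)$. In the last phase, some $j\ne i$ survives with probability at most $1/1000$. The number of phases follows because $\log(1/\Delta)$ is multiplied by $m/10$ each time.
\end{proof}

We now prove the theorem. Let $\lambda$ be the top eigenvalue of $M$, with eigenvector $v$. If $\lambda\le1+\varepsilon$, every output satisfies~\eqref{eq:goal}. The main case is $1+\varepsilon<\lambda\le2$, which we assume until the last paragraph.

\paragraph{Choice of constants.} Take $\tau\le p_1/4$ and $\delta_0\le\min\{\varepsilon/8,(p_1-p_2)/4\}$ so small that
\begin{equation}\label{eq:tau}
\sum_j\min\{p_j,2\tau\}+\delta_0\le(\varepsilon p_1/18)^2 .
\end{equation}
We have $\|F\|\le2z$, $\|\Lambda\|\le4z^{-r-1}$ and $\|M_S-I\|\le1$. By~\eqref{eq:H},
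$$\|H_t\|\le16(t+1)2^tz^{t-m}.$$
Choose $z$ so that Lemma~\ref{lem:reach} applies with $s_0=\lceil2/\tau\rceil$, and so that $\sum_{t>m}\|H_t\|\le\gamma/10$. This fixes $K$, and then $\Delta_0$, in Lemma~\ref{lem:elim}. Below, $o_\rho(1)$ denotes a quantity that tends to zero in probability as $\rho\to0$, uniformly in $n$ and $A$. We choose $\rho$ last.

\paragraph{Screening.} We have $\|\psi(M)-vv\tp\|\le\rho$. By Chebyshev's inequality, $\PP(|\hat\ell_j-\ell_j|>4\rho)\le\rho$ for each $j$. Let $S_+=\{j:\ell_j\ge\tau/2\}$, which has at most $s_0$ elements, and let $S_0=S\cap S_+$. With probability tending to one as $\rho\to0$, the set $S_0$ contains every $j$ with $\ell_j\ge2\tau$, and $U\cap S_0=\{i\}$.

An index outside $S_+$ enters $S$ with probability at most $\rho$. Hence
$$\E\sum_{a\in S_+}\ \sum_{j\in S\setminus S_+}M_{aj}^2\le4s_0\rho .$$
So $M_S$ is block diagonal with respect to $S_0$ and $S\setminus S_0$, up to $o_\rho(1)$ in norm. The same holds for $(I-F)^{-1}$ and for $H_0,\dots,H_{2m}$. Since $U\cap S_0=\{i\}$, this gives the third hypothesis of Lemma~\ref{lem:elim}.

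By~\eqref{eq:tau}, the part of $v$ outside $S_0$ has norm at most $\varepsilon p_1/18$. Therefore $\|(M_{S_0}-\lambda I)v_{S_0}\|\le\varepsilon p_1/9$. Also $t(L)+\delta\le2\varepsilon L^2$ and $\ell_i\ge p_1/2$. With its indices sorted by score, $M_{S_0}$ thus belongs to $\mathcal K$.

\paragraph{Calibration.} Let $y=(I-D_{S_0}M_{S_0})^{-1}e_i$, padded with zeros. Then $(I-F)^{-1}e_i=y+o_\rho(1)$. For $j\in S_0$, the signs outside $S_0$ contribute variance $o_\rho(1)$ to $u_j$, so $u_j=s_iy_j+o_\rho(1)$. By Lemma~\ref{lem:reach}, with probability at least $0.98$,
$$\lambda_{\max}(M_{R\cap S_0})>1+\varepsilon/2 .$$
By interlacing, $M_R$ then has exactly one eigenvalue $\lambda'$ above one, and $\lambda'\in[1+\varepsilon/2,2]$. Let $v'$ be its unit eigenvector. The top eigenvector of $M_{R\cap S_0}$ has residual $o_\rho(1)$ for $M_R$. So it is within $o_\rho(1)$ of $\pm v'$, and $v'$ has mass $o_\rho(1)$ outside $S_0$.

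For $j\in R\cap S_0$ we have $x_j=\kappa v'_j+o_\rho(1)$, where $\kappa=\langle v',\mathbf g\rangle$ is standard Gaussian. With probability at least $0.98$, we have $0.01\le|\kappa|\le3$. On this event, the definition of $\Lambda$ gives
$$\Lambda(I-F)^{-1}e_i=s_i\kappa v'+o_\rho(1).$$
Let $P$ consist of the columns of $\Lambda(I-F)^{-1}$ indexed by $U$. Then
$$B^\infty:=\sum_{t\ge0}H_t=P\tp(M_S-I)P,\qquad B^\infty_{ii}=\kappa^2(\lambda'-1)+o_\rho(1)\ge\gamma .$$
Like $M_S-I$, the matrix $B^\infty$ has at most one positive eigenvalue. None of its $2\times2$ principal submatrices is positive definite, so
$$\max_{j\ne i}B^\infty_{jj}\le\max_{j\ne i}\,(B^\infty_{ij})^2/B^\infty_{ii}=o_\rho(1).$$
Since $\|B-B^\infty\|\le\gamma/10$, the first two hypotheses of Lemma~\ref{lem:elim} hold as well. For small enough $\rho$, Step 3 therefore finds $i$ with probability at least $0.9$.

\paragraph{Selection.} If $\lambda>2$, consider instead the vector $M^q\mathbf g$ with $q=\lceil\log_2\log n\rceil$. It equals $\lambda^q\langle v,\mathbf g\rangle v$, where $\lambda^q\ge\log n$, plus a Gaussian vector whose entries have variance at most one. With probability $1-o(1)$ those entries are all at most $2\sqrt{\log n}$ in magnitude, and the largest entry of $M^q\mathbf g$ occurs at an index of score at least $p_1/2$.

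In both cases, one starting vector in Step 4 has squared overlap at least $p_1/2$ with $v$. Since $\lambda\ge1+\varepsilon$, a constant number of power iterations raises its Rayleigh quotient to $(1-\eta)\lambda$, for any fixed $\eta>0$. The chosen vector then satisfies
$$1-\langle\hat v,v\rangle^2\le\frac{\eta\lambda}{\lambda-1}\le\frac{2\eta}{\varepsilon}.$$
Choose the sign of $\hat v$ so that $\langle\hat v,v\rangle\ge0$. For small $\eta$, the part of $v$ outside the output set has norm at most
$$\sqrt{t(c)+\delta}+2\|\hat v-v\|\le\sqrt{\varepsilon/2}.$$
By (F3), the squared error is at most $\beta^2/(1-\varepsilon/2)\le(1+\varepsilon)\beta^2$.

Steps 1 and 2 use a number of products that depends only on $p$ and $\varepsilon$. Up to such a constant, Step 3 uses $O(m\log\log n/\log(m/10))$ products and Step 4 uses $O(\log\log n)$. Since $10L\le m=O(L/\sqrt{p_1})$, the theorem follows. \qed

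\section{Concluding Remarks}

The tail of the leverage scores controls two different costs. The rule of~\cite{PKB14} keeps columns until $t(j)$ falls to about $\varepsilon$. In our setting, the cost of finding those columns is set by the earlier point at which $t(j)$ falls to $\varepsilon j^2$.

Our results are asymptotic in $n$. We have not estimated the additive constant in Theorem~\ref{thm:upper}, and the algorithm relies on high precision, so we make no claim about its practical speed. Three questions remain. Does the upper bound hold when no tolerance $\beta$ is supplied? Does the lower bound hold if every score, down to the last, must be $O(j^{-\alpha})$? What is the right dependence on a general target rank $k$?

\end{document}
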